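# Cut-off Scale Estimation without Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Echelard and Lévy Véhel estimate the scale $q_n$ at which the wavelet coefficients above a point sink into Gaussian noise. Their almost sure error bound is $\max(a\log n,\theta_n)$, where $n$ is the resolution and $\theta_n$ is the number of consecutive scales needed to collect significant signal energy. Under their assumptions, with $\theta_n$ non-decreasing, we construct an estimator with error $O(\theta_n)$. We then find the exact accuracy of the problem when the noise level is $2^{-\delta n}$, $\theta_n=o(n/\log n)$, and the energy is measured just below $\lfloor q_n\rfloor$. The estimate lies in $[q_n-\Lambda_n-o(1),\,q_n+o(1)]$ for an explicit $\Lambda_n$, and no estimator can shorten this window by a fixed amount. For bounded $\theta_n$ and white noise, the upper bounds hold at all locations simultaneously and for every i.i.d. noise law known up to scale, with no moment condition. In contrast, the earlier estimator can err by order $n$ at some locations, even in Gaussian noise.

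## 1 Recalls and notations

We write $\log$ for the logarithm in base 2 and $\ln$ for the natural one. A signal is a real sequence $x=(x_i)_{i\ge1}$, to be thought of as the wavelet coefficients of a function above one point, one per scale. At resolution $n$, the data are
$$y_i=x_i+\sigma_n z_{n,i},\qquad 1\le i\le n. \tag{1}$$
We call $(z_{n,i})_{i\le n}$ the $n$-th row of the noise. Unless stated otherwise, different rows may depend on each other in any way. An estimator at resolution $n$ uses only the data (1).

Put $s_n=-\log\sigma_n$. For an exponent $\beta>0$, the *cut-off scale* is $q_n=s_n/\beta$, so that $2^{-\beta q_n}=\sigma_n$. We use three assumptions.

**(H1)** $C:=\sup_i 2^{\beta i}|x_i|<\infty$. We call $x$ *normalised* if moreover $\limsup_i 2^{\beta i}|x_i|\le1$.

**(H2)** $0<\delta':=\liminf s_n/n\le\delta:=\limsup s_n/n<\beta$.

**(H3)** There are $B>0$ and integers $j_n=q_n+O(1)$ and $\theta_n\ge1$ such that, for all large $n$, the block $I_n=\{j_n-\theta_n,\dots,j_n-1\}$ consists of positive integers and
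$$\frac1{\theta_n}\sum_{i\in I_n}x_i^2\ge B\sigma_n^2 .$$

Our bounds involve the function
$$\Lambda(\gamma,\theta)=\frac1{2\gamma}\log\Big(\frac1{B\theta}\sum_{l=1}^{\theta}4^{\gamma l}\Big)
=\theta-\frac1{2\gamma}\log\frac{B\theta(1-4^{-\gamma})}{1-4^{-\gamma\theta}} .$$
It increases with $\theta$, and it is defined so that
$$\frac1\theta\sum_{i=j-\theta}^{j-1}4^{-\gamma i}=B\,4^{-\gamma(j-\Lambda(\gamma,\theta))}. \tag{2}$$
The second expression shows that, uniformly for $\gamma$ in a compact subset of $(0,\infty)$,
$$|\partial_\gamma\Lambda(\gamma,\theta)|=O(1+\log\theta). \tag{3}$$
We set
$$\Lambda_n=\Lambda(\beta,\theta_n)=\theta_n-\frac{\log\theta_n}{2\beta}+O(1).$$
Implied constants never depend on $n$.

## 2 Statement of the problem

The denoising method of Echelard and Lévy Véhel [1] (see also [2]) keeps the wavelet coefficients up to the cut-off scale and clips the finer ones according to the estimated exponent. Its main ingredient is an estimator of the cut-off scale, namely a minimiser $p^*$ of
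$$L_n(p)=\frac{1}{(n-p+1)^2}\sum_{i=p}^n y_i^2,\qquad 1\le p\le n-b\log n,$$
where $b>1$. With $q(n)=s_n/(\beta-1/n)=q_n+O(1)$ and $a>1$, Theorem 6 of [1] states that almost surely (a.s.), for large $n$,
$$q(n)-\max(a\log n,\theta_n)\le p^*\le q(n)+a\log n. \tag{4}$$
There the noise in each row is i.i.d. $N(0,1)$. Assumptions 1 to 3 of that theorem imply (H1) and (H2), with $x$ normalised. Assumption 4, used for the left inequality, requires (H3) with $j_n$ a rounding of $q(n)$, with a particular $B>1$, and for every block length $\theta\ge\theta_n$.

We ask whether the logarithms in (4) are needed, what the best possible accuracy is, and whether it can be reached at all locations at once, as denoising requires. For non-decreasing $\theta_n$, the answers are as follows.

* Under the assumptions of [1], a new estimator $\hat q_n$ satisfies $q_n-O(\theta_n)\le\hat q_n\le q_n+o(1)$. It uses no knowledge of $\beta$, $C$, $B$, $\theta_n$ or $\sigma_n$.
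* If also $\sigma_n=2^{-\delta n}$, $j_n=\lfloor q_n\rfloor$ and $\theta_n=o(n/\log n)$, the term $O(\theta_n)$ becomes $\Lambda_n+o(1)$. This is optimal up to $o(1)$.
* For bounded $\theta_n$ and white noise, these upper bounds hold simultaneously at all locations, for any i.i.d. noise law known up to scale.

The gain comes from the fact that (H3) constrains one signal at *every* large resolution. At resolution $n$ we can therefore use a block $I_m$ with $m<n$, which stands far above the current noise, and extrapolate from it. We do not try to detect the transition where it happens.

Extrapolation from reliable scales is an established idea. It underlies adaptive confidence sets under self-similarity conditions, developed by Picard and Tribouley [3], Giné and Nickl [4], Bull [5], Armstrong [6] and, in a local form, Patschkowski and Rohde [7]. The closest result is Lemma C.2 of [5]. In Gaussian white noise, given the self-similarity constants, it recovers a global exponent within $O(1/n)$ in our notation, and the associated resolution level within $O(1)$, with probability tending to one. For bounded $\theta_n$, (H1) and (H3) form a self-similarity condition along one branch, so a bounded error in the Gaussian case is in line with that work. What we add is the exact window, for bounded and unbounded $\theta_n$, its attainment without knowledge of the constants, and the extension to arbitrary noise laws at all points.

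Section 3 isolates what we need from the noise. Section 4 defines the estimator and states the main theorem, which is proved in the appendix. Section 5 gives the matching lower bound. Section 6 treats all locations together and shows that $p^*$ does not satisfy our bounds. Section 7 is a short complement on self-similar processes. None of the proofs relies on (4).

## 3 Controlling the noise

The noise enters the upper bounds only through the following condition.

**(N)** There are deterministic integers $k_n\ge0$, deterministic reals $\tau_n\ge n$ with $\log\tau_n=o(n)$, and a statistic $\hat\sigma_n$ such that, a.s., $\hat\sigma_n/\sigma_n\to1$ and
$$\#\{i\le n:|z_{n,i}|>\tau_n\}\le k_n\quad\text{for all large }n .$$

**Lemma 1.** *Assume (H1) and (H2), and let each row be i.i.d. with a fixed law $\mu$ other than the point mass at $0$. Then (N) holds, with $\hat\sigma_n$, $\tau_n$ and $k_n$ chosen from $\mu$ alone, in each of the following cases.*

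*(a) $\mu$ has a finite absolute moment of some order $\eta>0$, $\tau_n=n^{\max(1,3/\eta)}$ and $k_n=0$. For Gaussian noise one may take $\tau_n=n$.*

*(b) $\mu$ is arbitrary, $\tau_n=2^{n^{2/3}}$ and $k_n=\lceil 3n/\log(1/\pi_n)\rceil$, where $\pi_n=\mu(|z|>\tau_n)$, and $k_n=0$ if $\pi_n=0$. Here $k_n=o(n)$, and $k_n=O(n^{1/3})$ if $\mu$ has a finite moment of positive order.*

*Proof.* The quantile function of $|z|$ is monotone and positive near $1$. Choose a continuity point $\alpha\in(0,1)$ at which its value $\nu$ is positive. For every $\varepsilon>0$,
$$\mu(|z|\le\nu-\varepsilon)<\alpha<\mu(|z|\le\nu+\varepsilon).$$
Let $\nu\hat\sigma_n$ be the empirical $\alpha$-quantile of the last $\lceil\sqrt n\rceil$ values $|y_i|$. By Hoeffding's inequality, the corresponding quantile of the $|z_{n,i}|$ differs from $\nu$ by more than $\varepsilon$ with probability at most $2e^{-c_\varepsilon\sqrt n}$, which is summable. On these indices $x_i/\sigma_n\to0$ uniformly, since $\delta<\beta$. Hence $\hat\sigma_n/\sigma_n\to1$ a.s.

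In case (a), Markov's inequality gives $P(\max_i|z_{n,i}|>\tau_n)=O(n^{-2})$. In case (b), a union bound over subsets of $\{1,\dots,n\}$ gives, for large $n$,
$$P\big(\#\{i\le n:|z_{n,i}|>\tau_n\}>k_n\big)\le2^n\pi_n^{k_n+1}\le4^{-n}. \tag{5}$$
The Borel–Cantelli lemma applies in both cases. Finally, $\pi_n\to0$ always, and $\log(1/\pi_n)\ge\eta n^{2/3}-O(1)$ under a moment of order $\eta$. ∎

In case (a), independence served only to estimate $\sigma_n$. If $\sigma_n$ is known, the noise may be arbitrarily dependent.

## 4 Estimating the cut-off scale

Suppose that $0<\hat\sigma_n<1$, which holds for large $n$; otherwise define the estimators arbitrarily. To each real candidate $p\ge1$ we attach the envelope
$$e_p(i)=\frac pi\,\hat\sigma_n^{\,i/p}.$$
The factor $\hat\sigma_n^{i/p}$ is the geometric sequence that reaches the noise level at scale $p$. The factor $p/i$ absorbs unknown constants at coarse scales and has no effect at $i=p$.

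Call $p$ *admissible* if
$$|y_i|\le e_p(i)+2\tau_n\hat\sigma_n \tag{6}$$
for all but at most $k_n$ indices $i\le n$. Each $e_p(i)$ increases continuously to infinity with $p$. We may therefore define
$$\hat q_n=\min\{p\ge1:\ p\text{ is admissible}\},\qquad \hat\beta_n=\frac{-\log\hat\sigma_n}{\hat q_n}.$$
Computing $\hat q_n$ amounts to solving $n$ monotone scalar inequalities and taking an order statistic.

**Theorem 1.** *Assume (H1), (H2) and (N). The following statements hold on the event of probability one described in (N).*

1. *One has $\hat q_n\le q_n+O(1)$. If $x$ is normalised, then $\hat q_n\le q_n+o(1)$.*

*Assume also (H3), with $\theta_n$ non-decreasing, and put $D_n=k_n\theta_n+\log\tau_n$.*

2. *If $k_n=0$, then $\hat q_n\ge q_n-O(\theta_n)$.*
3. *If $s_n=\delta n+O(1)$ and $\theta_n+D_n=o(n)$, then*
$$\hat q_n\ge q_n-\Lambda_n-O(1+\theta_nD_n/n).$$
4. *If $\sigma_n=2^{-\delta n}$, $j_n=\lfloor q_n\rfloor$ and $\theta_nD_n=o(n)$, then*
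$$\hat q_n\ge q_n-\Lambda_n-o(1).$$

**Remark 1.** For Gaussian noise, $k_n=0$ and $D_n=\log n$. Parts 1 and 2 then apply to every sequence $\sigma_n$ allowed in [1]. If $s_n=\delta n+O(1)$ and $\theta_n=O(n/\log n)$ is non-decreasing, part 3 replaces (4) by
$$q(n)-\theta_n+\frac{\log\theta_n}{2\beta}-O(1)\le\hat q_n\le q(n)+o(1),$$
whichever rounding of $q(n)$ is used in Assumption 4 of [1].

**Remark 2.** For irregular $\sigma_n$ the constant in part 2 may exceed one, and parts 2 to 4 do not cover oscillating $\theta_n$. In such cases the two estimators can be combined. Whenever (4) holds for a given $a$, the statistic $\max(\hat q_n,\,p^*-a\log n)$ is at most $q_n+O(1)$ and inherits every lower bound on $\hat q_n$. Its window is never longer than that of (4) by more than a constant.

**Corollary 1.** *Under the assumptions of part 3, a.s. $|\hat\beta_n-\beta|=O(\theta_n/n)$. Under those of part 4, with $x$ normalised, a.s.*
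$$-o(1)\le\frac{\delta n}{\beta^2}(\hat\beta_n-\beta)\le(1+o(1))\Lambda_n+o(1).$$

*Proof.* We have $\hat\beta_n-\beta=\beta(q_n-\hat q_n+o(1))/\hat q_n$ and $\hat q_n\sim\delta n/\beta$. ∎

For bounded $\theta_n$, the rate $\log n/n$ of Corollary 6 in [1] thus becomes $1/n$. The clipping levels $2^{-\hat\beta_ni}$, $i\le n$, are then correct within a constant factor, whereas the former rate guarantees only a power of $n$.

## 5 Optimality of the window

In this section $\sigma_n=2^{-\delta n}$, and each row is i.i.d. with a fixed density of bounded variation, for instance a Gaussian or Cauchy density. Fix $B>0$, $\kappa\ge0$, a non-decreasing sequence $\theta_n=o(n/\log n)$, and an interval $U=[\beta_-,\beta_+]$ with $\delta<\beta_-<\beta_+$. Assume that
$$\Gamma_m(\gamma):=\Lambda(\gamma,\theta_m)-\kappa>0\qquad\text{for all }\gamma\in U,\ m>m_0 .$$
Such an $m_0$ always exists if $\theta_n\to\infty$.

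Let $\mathcal C_\kappa$ be the set of signals with the following properties. The limit $\beta=\lim(-\log x_i)/i$ exists and lies in $U$. For all $i$, $0<x_i\le2^{-\beta i}$. For all large $m$,
$$\frac1\theta\sum_{i=j-\theta}^{j-1}x_i^2>B\sigma_m^2\qquad\text{whenever } q_m-1<j\le q_m+\kappa\ \text{ and }\ \theta_m\le\theta<j. \tag{7}$$

Signals in $\mathcal C_0$ are normalised and satisfy (H3) with $j_n=\lfloor q_n\rfloor$. If $\kappa>1+\delta/\beta_-^2$ and $B$ is large enough, signals in $\mathcal C_\kappa$ satisfy all four assumptions of Theorem 6 in [1], with either rounding of $q(n)$.

**Theorem 2.** *Let $T_n$ be any estimator and let $\lambda\in[0,1]$. Suppose that $P_x(T_n\le q_n+\lambda\Lambda_n)\to1$ for every $x\in\mathcal C_\kappa$. Then there is a signal $x\in\mathcal C_\kappa$ for which, a.s.,*
$$\liminf_{n\to\infty}\big(T_n-q_n+(1-\lambda)\Lambda_n\big)\le\kappa .$$

Here $T_n$ may use $B$, $\theta_n$, $\sigma_n$, $U$ and the noise law, and it may be shifted by any deterministic sequence. Taking $\kappa=0$ shows that the window of Theorem 1 cannot be shortened by any fixed $\varepsilon>0$. Taking $\kappa$ and $B$ large shows that the bound of Remark 1 is optimal up to an additive constant when $\theta_n\to\infty$ and $\theta_n=o(n/\log n)$.

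With $\kappa=0$ and $\lambda=1/2$, we see that no estimator has absolute error eventually below $\Lambda_n/2-\varepsilon$ throughout $\mathcal C_0$. If $B$ and $\theta_n$ are known, then in the setting of part 4 the error $\Lambda_n/2+o(1)$ is attained by $\hat q_n+\frac12\Lambda(\hat\beta_n,\theta_n)$, by (3) and Corollary 1.

The proof glues a sequence of two-point comparisons into one signal. This device is familiar from lower bounds for adaptive confidence sets [5, 8]. The work here is to lose only $o(1)$ in the gluing.

*Proof.* **Construction.** We choose exponents $\beta_+=\beta_1>\beta_2>\dots$ in $U$ and integers $0=N_0<N_1<\dots$. Put $v_r=\delta/\beta_r$. Let $x^{(r)}$ equal $2^{-\beta_hi}$ on $N_{h-1}<i\le N_h$ for $h<r$, and $2^{-\beta_ri}$ on $i>N_{r-1}$.

Any such $x^{(r)}$ belongs to $\mathcal C_\kappa$, with exponent $\beta_r$. Indeed, a block lying beyond $N_{r-1}$ satisfies (7), by (2) and $\Gamma_m(\beta_r)>0$. For large $m$, every other block in (7) contains the fixed index $N_{r-1}+1$. Its mean square is then at least a constant times $1/m$, which exceeds $B\sigma_m^2$.

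Set $\bar v_0=\delta/\beta_-$. Suppose that $x^{(r)}$, $m_{r-1}$ and $\bar v_{r-1}>v_r$ have been chosen. The sequence $\Gamma_m(\beta_r)/m$ is positive and tends to $0$. So there are arbitrarily large $m_r$ such that
$$d_r:=\frac{\Gamma_{m_r}(\beta_r)}{m_r}\le\frac{\Gamma_m(\beta_r)}m\qquad\text{for }m_{r-1}<m\le m_r. \tag{8}$$
For such an $m_r$, define
$$\ell_r=\lceil\delta^{-1}\log m_r\rceil,\qquad n_r=m_r-2\ell_r,\qquad \bar v_r=v_r+d_r,$$
$$v_{r+1}=v_r+d_r(1-1/m_r),\qquad N_r=\lfloor v_{r+1}(m_r-\ell_r)\rfloor .$$
We take $m_r$ so large that:

(a) $\bar v_r<\bar v_{r-1}$, $N_r>N_{r-1}$ and $n_r>m_{r-1}$;

(b) for all $m>m_r$, one has $N_r+3\le v_{r+1}m$ and $4^{-\beta_{r+1}(N_r+1)}>B(m+\kappa)\sigma_m^2$;

(c) the event $A_r=\{T_{n_r}\le v_rn_r+\lambda\Lambda(\beta_r,\theta_{n_r})\}$ has probability at least $1-1/r$ under $x^{(r)}$.

Condition (c) can be met by the hypothesis on $T_n$. For (b), note that $v_{r+1}m-N_r\ge v_1\ell_r$, that
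$$4^{-\beta_{r+1}(N_r+1)}\ge4^{-\beta_+}m_r^2\,\sigma_{m_r}^2,$$
and that $(m+\kappa)\sigma_m^2$ is eventually decreasing.

The $v_r$ increase to a limit $v$ with $v_{r+1}\le v<v_r+d_r$ for every $r$. Put $\beta=\delta/v\in U$, and define $x_i=2^{-\beta_ri}$ for $N_{r-1}<i\le N_r$. This signal has exponent $\beta$, satisfies $0<x_i\le2^{-\beta i}$, and has $q_m=vm$.

**The signal $x$ satisfies (7).** Let $m_{r-1}<m\le m_r$ with $r\ge2$, and consider a block as in (7). Its length is less than $m+\kappa$. By (b) at stage $r-1$, its last index exceeds $N_{r-1}$. If it contains $N_{r-1}+1$, then (7) follows from (b). Otherwise $x_i\ge2^{-\beta_ri}$ throughout the block. By (2) and (8), its mean square is then at least
$$B\,4^{-\beta_r(vm-\Gamma_m(\beta_r))}\ge B\,4^{-\beta_r(v-d_r)m}>B\,4^{-\beta_rv_rm}=B\sigma_m^2 .$$
Thus $x\in\mathcal C_\kappa$.

**At resolution $n_r$, $x$ cannot be distinguished from $x^{(r)}$.** A density $f$ of total variation $V$ satisfies $\int|f(u+h)-f(u)|\,du\le V|h|$. The two signals agree up to $N_r$, and both lie in $(0,2^{-\beta i}]$. The total variation distance between the two laws of the data is therefore at most
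$$V\sigma_{n_r}^{-1}\sum_{i>N_r}2^{-\beta i}=O\big(2^{-\beta(N_r-vn_r)}\big).$$
Since $v-v_{r+1}\le d_r/m_r$, we have $N_r-vn_r\ge v_1\ell_r-1-d_r\to\infty$. Hence $P_x(A_r)\to1$. By Fatou's lemma, a.s. infinitely many $A_r$ occur.

**Conclusion.** Because $\theta_m=o(m/\log m)$,
$$(v-v_r)n_r\ge\Gamma_{m_r}(\beta_r)\Big(1-O\Big(\frac{\log m_r}{m_r}\Big)\Big)\ge\Lambda(\beta_r,\theta_{n_r})-\kappa-o(1).$$
By (3), $\Lambda(\beta_r,\theta_{n_r})-\Lambda_{n_r}=O(d_r\log m_r)=o(1)$. On $A_r$ we therefore have
$$T_{n_r}\le q_{n_r}-(1-\lambda)\Lambda_{n_r}+\kappa+o(1).\qquad∎$$

## 6 Estimating the cut-off scale at all points

Let $x_{i,l}$, $0\le l<2^i$, be the wavelet coefficients of a function on $[0,1]$. We assume that $\max_l|x_{n,l}|=o(2^{-n/2})$, as is the case for a function of positive Hölder regularity. We observe
$$y_{i,l}=x_{i,l}+\sigma_nz_{n,i,l},\qquad 1\le i\le n,\qquad\sigma_n=\sigma2^{-n/2}.$$
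For each $n$ the noise is i.i.d. with a law $\mu$ other than the point mass at $0$.

For $t\in[0,1)$, the signal above $t$ is $x_i(t)=x_{i,\lfloor2^it\rfloor}$. Its parameters $\beta$, $C$, $B$, $\theta_n$ may depend on $t$ arbitrarily. As in Corollary 6 of [1], $\beta(t)$ is the decay exponent along this branch.

Let $\hat q_n(t)$ be our estimator computed above $t$. We use a common $\hat\sigma_n$, obtained as in Lemma 1 from all coefficients at scale $n$. We take $\tau_n=n$ and $k_n=0$ for Gaussian noise, and the values of Lemma 1(b) otherwise.

**Theorem 3.** *There is one event of probability one on which each conclusion of Theorem 1 holds at every $t$ where its hypotheses hold. The condition $\theta_nD_n=o(n)$ is satisfied in the following cases.*

| Noise law | Block lengths |
|---|---|
| Gaussian | $\theta_n=o(n/\log n)$ |
| A finite moment of some positive order | $\theta_n=o(n^{1/3})$ |
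| Arbitrary | $\theta_n$ bounded |

*Suppose moreover that (H1) and (H3) hold on a set $E$, with $j_n=\lfloor q_n(t)\rfloor$, a common bound on $C$, common $B$ and constant $\theta$, a common starting resolution, and $\beta(t)$ in a compact subset of $(1/2,\infty)$. Then, for every $\mu$, a.s.*
$$\sup_{t\in E}|\hat q_n(t)-q_n(t)|=O(1),\qquad\sup_{t\in E}|\hat\beta_n(t)-\beta(t)|=O(1/n).$$

*Proof.* The proof of Lemma 1 gives $\hat\sigma_n/\sigma_n\to1$ a.s. There are $2^n$ branches at resolution $n$. By (5), the probability that some branch carries more than $k_n$ noise values of modulus above $\tau_n$ is at most $2^{-n}$. For the Gaussian choice of $\tau_n$ and $k_n$, it is $O(2^ne^{-cn^2})$ for some $c>0$. Thus (N) holds a.s. for all branches, from a common resolution on.

The proof of Theorem 1 is deterministic given (N), which yields the first claim. In parts 1 and 3, its constants and starting resolution depend on the signal only through the quantities assumed uniform on $E$. This yields the last claim. The table follows from $D_n=\log n$, $D_n=O(n^{1/3}\theta_n+n^{2/3})$ and $D_n=o(n)$, respectively. ∎

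These results require a change of estimator. The next statement concerns a signal that satisfies the assumptions of [1] at every point, with constant $\theta_n$.

**Proposition 1.** *Let $x_{i,l}=2^{-\beta i}$ with $\beta>1/2$, let $\sigma_n=2^{-n/2}$, and let the noise be $N(0,1)$. There is $c>0$ with the following properties.*

1. *If the noise is independent across resolutions, then for each $t$, a.s., $p^*(t)\ge q_n+c\log n$ for infinitely many $n$.*
2. *A.s., $\max_tp^*(t)\ge q_n+cn$ for all large $n$.*

*Proof.* Put $v=1/(2\beta)$ and $A=8/(1-v)$. For an integer $0\le\ell\le(1-v)n/3$, let $R=\lfloor q_n\rfloor+\ell+1$. For large $n$, we have $n-R+1\ge(1-v)n/2$. Suppose that, on some branch,
$$y_i^2>A\sigma_n^2\ \text{ for all }i<R,\qquad S:=\sum_{i=R}^ny_i^2\le2\sigma_n^2(n-R+1). \tag{9}$$
For $p<R$,
$$(n-p+1)^2\big(L_n(p)-L_n(R)\big)=\sum_{i=p}^{R-1}y_i^2-S\,\frac{(R-p)(2n-p-R+2)}{(n-R+1)^2}.$$
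By (9), this exceeds $(R-p)\sigma_n^2\big(A-4n/(n-R+1)\big)\ge0$. So (9) forces $p^*\ge R>q_n+\ell$.

The conditions in (9) are independent. The last has probability tending to one, since $\sum_{i\ge R}x_i^2=O(\sigma_n^2)$. Each of the others has probability at least $\rho=P(z>\sqrt A)$. For $i=\lfloor q_n\rfloor-h$ it has probability at least $P(z>\sqrt A-2^{\beta h})$, and the product of these numbers over $h\ge0$ is positive. Hence (9) has probability at least $c_0\rho^\ell$ for some $c_0>0$.

With $\ell=\lceil c\log n\rceil$ and $c$ small, this bound is not summable. The second Borel–Cantelli lemma gives part 1.

For part 2, take $\ell=\lceil cn\rceil$ and $i_0=\lfloor q_n/2\rfloor$. The branches above the points $l2^{-i_0}$ are disjoint beyond scale $i_0$. The probability that none of them meets the conditions of (9) at these scales is at most $\exp(-c_0\rho^\ell2^{i_0})$, which is summable for small $c$. At scales $i\le i_0$ the conditions eventually hold on all branches, because $x_{i,l}/\sigma_n\ge2^{n/4}$ and all noise values have modulus at most $n$. ∎

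## 7 The case of self-similar processes

The signal built in Theorem 2 drifts slowly with respect to its envelope. When there is no such drift, the error can tend to zero, and neither (H1) nor (H3) is needed. We use the classical log-regression across scales, applied to suprema of coefficients as in Jaffard's wavelet leaders [9]. Only one branch is used. For fractional Brownian motion, pooling all locations gives much faster rates [10].

Let $\hat M_j=\max_{j\le i\le n}|y_i|$, let $J$ be the last $j$ with $\hat M_j\ge\hat\sigma_n^{1/2}$, and let $h=\lfloor J/2\rfloor$. Set
$$\tilde\beta_n=\frac1{h^2}\sum_{j=1}^h\log\frac{\hat M_j}{\hat M_{j+h}},\qquad\tilde q_n=\frac{-\log\hat\sigma_n}{\tilde\beta_n}.$$

**Proposition 2.** *Assume (H2), and (N) with $k_n=0$. Put $M_j=\sup_{i\ge j}|x_i|$ and $w_j=\log M_j+\beta j$. If the means $\bar w_h=h^{-1}\sum_{j\le h}w_j$ have a finite limit, then $\tilde q_n-q_n\to0$ a.s.*

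*Proof.* Convergence of the means gives $w_j=o(j)$, so $M_n\le\sigma_n$ for large $n$. For some $c>0$ and all $j\le n$, it follows that
$$|\hat M_j-M_j|\le(\tau_n+1)\sigma_n\le2^{-cn}\hat\sigma_n^{1/2}.$$
Hence $J\sim q_n/2$, and $\log\hat M_j=\log M_j+O(2^{-cn})$ for $j\le J$. Therefore
$$\tilde\beta_n-\beta=\frac2h(\bar w_h-\bar w_{2h})+O(2^{-cn})=o(1/n),$$
which gives the result. ∎

**Corollary 2.** *Let $X$ be a measurable $H$-self-similar process on $\mathbb R$, $H>0$, with stationary increments and locally integrable paths. Let $x_{i,l}$ be its coefficients for a bounded, compactly supported wavelet of mean zero. Assume that $E\log^2|x_{0,0}|<\infty$, as for fractional Brownian motion. In Gaussian noise with $\sigma_n=2^{-n/2}$, for almost every $t$, a.s.*
$$\tilde q_n(t)-\frac n{1+2H}\to0 .$$

*Proof.* Take $t$ uniform on $[0,1)$ and independent of $X$. Put $\beta=H+1/2$ and $\xi_i=2^{\beta i}x_i(t)$ for $i\ge0$. With $e=\lfloor2t\rfloor$, the map
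$$(X,t)\mapsto\Big(2^H\big[X\big((\cdot+e)/2\big)-X(e/2)\big],\ 2t-e\Big)$$
preserves the law of $(X,t)$ and shifts the sequence $(\xi_i)$. So $(\xi_i)$ is stationary, and so is $w_j=\sup_{l\ge0}(\log|\xi_{j+l}|-\beta l)$.

We have $\log|\xi_0|\le w_0\le\sum_l(\log|\xi_l|-\beta l)^+$, so the moment assumption makes $w_0$ integrable. By Birkhoff's theorem, $\bar w_h$ converges a.s. In particular (H1) holds with some exponent above $1/2$, and Lemma 1(a) gives (N). We conclude by Proposition 2 and Fubini's theorem. ∎

## Appendix: proof of Theorem 1

We work on the event of (N) and take $n$ large. Then $2/3\le\hat\sigma_n/\sigma_n\le3/2$ and $\hat s:=-\log\hat\sigma_n=s_n+o(1)$.

**Proof of part 1.** Fix $r>0$ and let $p=\hat s/\beta+r=q_n+r+o(1)$. With $u=i/p$,
$$2^{\beta i}e_p(i)=\frac{2^{\beta ru}}u\ge\frac pi+\beta r\ln2. \tag{10}$$
If $\beta r\ln2\ge C$, then $|x_i|\le e_p(i)$ for all $i$. Thus (6) holds whenever $|z_{n,i}|\le\tau_n$, and $p$ is admissible. This proves $\hat q_n\le q_n+O(1)$.

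Now let $x$ be normalised and let $r>0$ be arbitrary. Choose $i_0$ such that $2^{\beta i}|x_i|\le1+\beta r\ln2$ for $i\ge i_0$. By (10), $|x_i|\le e_p(i)$ for $i_0\le i\le p$. The same holds for $i<i_0$ once $p\ge Ci_0$. For $i>p$, we have $|x_i|\le C\hat\sigma_n\le\tau_n\hat\sigma_n/2$. In every case, (6) holds whenever $|z_{n,i}|\le\tau_n$. So $\limsup(\hat q_n-q_n)\le r$ for every $r>0$.

**A block inequality.** From now on, $p=\hat q_n$ and $\gamma=\hat s/p$, so that $e_p(i)=(p/i)2^{-\gamma i}$. Call an index $i\le n$ *exceptional* if it violates (6) or if $|z_{n,i}|>\tau_n$. There are at most $2k_n$ exceptional indices. All others satisfy
$$|x_i|\le e_p(i)+4\tau_n\sigma_n .$$

Let $m=m(n)\le n$ tend to infinity. By (H2), $I_m\subset\{1,\dots,n\}$ for large $n$. Suppose that
$$\sigma_m\ge\tau_n^2\sigma_n\quad\text{and}\quad I_m\text{ contains no exceptional index}. \tag{11}$$
Assumption (H3) at resolution $m$, the triangle inequality in $\ell^2(I_m)$ and (2) give
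$$\Big(\sqrt B-\frac4{\tau_n}\Big)\sigma_m\le\Big(\frac1{\theta_m}\sum_{i\in I_m}e_p(i)^2\Big)^{1/2}\le\frac p{j_m-\theta_m}\,\sqrt B\;2^{-\gamma(j_m-\Lambda(\gamma,\theta_m))}.$$
Taking logarithms,
$$\gamma\big(j_m-\Lambda(\gamma,\theta_m)\big)\le s_m+\log\frac p{j_m-\theta_m}+o(1). \tag{12}$$

Suppose in addition that $m/n$ is bounded away from $0$ and that $\theta_m\le q_m/2$. Since $p=O(n)$ by part 1, the logarithm in (12) is bounded above. For every $\gamma>0$, the definition of $\Lambda$ gives $\gamma\Lambda(\gamma,\theta)\le\gamma\theta-\frac12\log B$. Hence $\gamma(j_m-\theta_m)\le\beta q_m+O(1)$, and so
$$\gamma\le\beta+O(\theta_m/n). \tag{13}$$

**Proof of part 2.** Take $m=\lfloor\delta'n/(2\delta)\rfloor$. Then
$$s_n-s_m\ge(\delta'/2-o(1))\,n\ge2\log\tau_n .$$
No index is exceptional, since $k_n=0$. Thus (11) holds.

If $\theta_m>q_m/2$, then $q_n=O(\theta_m)$ and the claim is trivial. Otherwise (13) gives $p=\hat s/\gamma\ge q_n-O(\theta_m)$. In both cases we conclude using $\theta_m\le\theta_n$.

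**Proof of parts 3 and 4.** The assumptions of part 4 imply those of part 3, which we now adopt. Fix an infinite set $G$ of positive integers with bounded gaps.

We have $j_m=\delta m/\beta+O(1)$, and $\theta_m\le\theta_n$ for $m\le n$. So there is a constant $K$ with two properties. Blocks $I_m$ and $I_{m'}$ with $m,m'\le n$ are disjoint when $|m-m'|\ge K\theta_n$. Also, $\sigma_m\ge\tau_n^2\sigma_n$ when $n-m\ge K\log\tau_n$.

We can therefore choose $2k_n+1$ elements of $G$, all below $n-K\log\tau_n$ and within $O(D_n)$ of $n$, whose blocks are pairwise disjoint. One of these blocks contains no exceptional index. This gives $m\in G$ satisfying (11), with $n-m=O(D_n)=o(n)$.

For this $m$, we have $j_m-\theta_m\sim q_n$. By part 1, the logarithm in (12) is therefore at most $o(1)$. Part 1 also gives $\gamma\ge\beta-O(1/n)$. Together with (13), this shows that $|\gamma-\beta|=O(\theta_n/n)=o(1)$. By (3) and the monotonicity of $\Lambda$,
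$$\Lambda(\gamma,\theta_m)\le\Lambda(\gamma,\theta_n)\le\Lambda_n+O\Big(\frac{\theta_n\log n}n\Big).$$
Dividing (12) by $\gamma$, we obtain
$$q_m-\frac{s_m}\gamma\le\Lambda_n+(q_m-j_m)+O\Big(\frac{\theta_n\log n}n\Big)+o(1).$$
Multiply by $s_n/s_m=1+O(D_n/n)$. The left side becomes $q_n-s_n/\gamma=q_n-p+o(1)$. Since $|\Lambda_n|=O(\theta_n)$ and $\log n\le D_n$, we arrive at
$$q_n-\hat q_n\le\Lambda_n+(q_m-j_m)+O(\theta_nD_n/n)+o(1). \tag{14}$$
Part 3 follows on taking for $G$ the set of all positive integers.

In part 4, $q_m-j_m$ is the fractional part of $\delta m/\beta$. Given $\varepsilon>0$, let $G$ be the set of $m$ for which this fractional part is at most $\varepsilon$. This set has bounded gaps. If $\delta/\beta$ is rational, it contains all multiples of the denominator. Otherwise the claim follows from the minimality of irrational rotations.

Since $\theta_nD_n=o(n)$, inequality (14) gives $\limsup(q_n-\hat q_n-\Lambda_n)\le\varepsilon$. The estimator does not depend on $G$, so we may let $\varepsilon\to0$. ∎

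## References

[1] A. Echelard and J. Lévy Véhel, *Local regularity preserving signal denoising I: Hölder exponents*, preprint, 2013.

[2] A. Echelard and J. Lévy Véhel, *Wavelet denoising based on local regularity information*, Proc. EUSIPCO, 2008; HAL inria-00539045.

[3] D. Picard and K. Tribouley, *Adaptive confidence interval for pointwise curve estimation*, Ann. Statist. 28 (2000), 298–335.

[4] E. Giné and R. Nickl, *Confidence bands in density estimation*, Ann. Statist. 38 (2010), 1122–1170.

[5] A. D. Bull, *Honest adaptive confidence bands and self-similar functions*, Electron. J. Stat. 6 (2012); arXiv:1110.4985.

[6] T. B. Armstrong, *Adaptation bounds for confidence bands under self-similarity*, arXiv:1810.09762.

[7] T. Patschkowski and A. Rohde, *Locally adaptive confidence bands*, arXiv:1610.08929.

[8] R. Nickl and B. Szabó, *A sharp adaptive confidence ball for self-similar functions*, arXiv:1406.3994.

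[9] S. Jaffard, *Wavelet techniques in multifractal analysis*, Proc. Sympos. Pure Math. 72, Part 2, Amer. Math. Soc., 2004.

[10] A. Gloter and M. Hoffmann, *Estimation of the Hurst parameter from discrete noisy data*, Ann. Statist. 35 (2007), 1947–1974.
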